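\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

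\title{Optimal oracle complexity of nonsmooth manifold optimization\\
without Lipschitz continuity or constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(x)+h(\A x)$ over a compact submanifold, with $f$ smooth and $h$ convex. For Lipschitz continuous $h$, Deng, Hu, Wu and Wen proved that augmented Lagrangian methods reach an $\eps$-KKT point with $\bO(\eps^{-3})$ deterministic or $\tO(\eps^{-3.5})$ stochastic oracle calls. We remove the Lipschitz assumption. For every closed convex $h$, including indicator functions, and every starting point with a finite objective value, our methods \textbf{CurvAL} and \textbf{StoCurvAL} need $\bO(\eps^{-3})$ oracle calls in the deterministic and the stochastic setting, respectively. No constraint qualification, error bound or bound on the multipliers is assumed. In this generality the best earlier guarantee known to us is of order $\eps^{-4}$. We also prove an $\Omega(\eps^{-3})$ lower bound for all randomized algorithms, so both results are optimal among dimension-free bounds. In addition, \textbf{CurvAL} needs only $\bO(d\,\eps^{-2}\log(1/\eps))$ calls on a manifold of dimension $d$, and only $\bO(\eps^{-5/2})$ calls if $h$ is Lipschitz. The main tool is a final correction along a spectral subspace of a curvature operator, which cancels the effect of large multipliers on the KKT residual.
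\end{abstract}

\section{Introduction}
This paper studies the composite problem
\begin{equation}\label{prob}
\min_{x\in\M}\ \varphi(x):=f(x)+h(\A x)
\end{equation}
on a compact embedded submanifold $\M\subset\R^n$. Here $f$ is smooth and possibly nonconvex, $\A:\R^n\to\R^m$ is linear, and $h:\R^m\to(-\infty,+\infty]$ is proper, closed and convex. Deng, Hu, Wu and Wen \cite{DHWW} posed the problem in this form and gave the first oracle complexity bounds for augmented Lagrangian methods applied to it. Their method ManIAL finds an $\eps$-KKT point with $\bO(\eps^{-3})$ evaluations of $\nabla f$, of the proximal operator of $h$ and of a retraction. When $f$ is an expectation, their method StoManIAL needs $\tO(\eps^{-3.5})$ calls.

Both theorems assume that $h$ is Lipschitz continuous, so neither allows $h$ to encode a constraint. This leaves out nonnegative principal component analysis \cite{JMWC}, one of the applications that motivate \cite{DHWW}. The usual substitute for Lipschitz continuity is a constraint qualification, but the basic one fails in that application. Indeed, let $X\ge0$ satisfy $X^\top X=I$ and have at least two columns. The columns have disjoint supports, so $Z=X(\mathbf 1\mathbf 1^\top-I)$ is nonzero, nonnegative and complementary to $X$. It is also normal to the Stiefel manifold at $X$. Hence the Mangasarian--Fromovitz condition fails at every feasible point. We therefore ask:

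\medskip
\noindent\textit{What is the oracle complexity of \eqref{prob} when $h$ is only closed and convex, and no regularity condition holds?}
\medskip

We show that it is $\Theta(\eps^{-3})$, with exact or with stochastic gradients, provided that the starting point satisfies $\varphi(x^0)<\infty$. This proviso is automatic in the setting of \cite{DHWW}. Our contributions are the following.

\begin{itemize}
\item A deterministic method for arbitrary closed convex $h$ (Theorem \ref{thm:det}). \textbf{CurvAL} finds an $\eps$-KKT point, in the same unscaled sense as \cite{DHWW}, with $\bO(\eps^{-2})$ gradients and retractions and $\bO(\eps^{-3})$ proximal evaluations. The last number can be replaced by $\bO(d\,\eps^{-2}\log(1/\eps))$, where $d=\dim\M$. Under the assumptions of \cite{DHWW} it can be replaced by $\bO(\eps^{-5/2})$.
\item A stochastic method for the same class (Theorem \ref{thm:sto}). \textbf{StoCurvAL} makes $\bO(\eps^{-3})$ oracle calls in expectation, without logarithmic factors. To our knowledge, this order was available only for Lipschitz $h$ or under a regularity condition.
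\item A matching lower bound (Theorem \ref{thm:lower}). On a unit sphere of large dimension, with $h$ the indicator of a convex set, every randomized algorithm needs $\Omega(\eps^{-3})$ calls, even with exact gradients.
\end{itemize}

The obstacle is the interaction of curvature with large multipliers. Without regularity, feasibility is enforced by a penalty of order $\eps^{-2}$, and the multipliers are only known to be $\bO(\eps^{-1})$. On a curved manifold, a multiplier of that size contributes curvature of order $\eps^{-1}$, of either sign, to the subproblem. The standard estimates then give $\bO(\eps^{-4})$ for Riemannian gradient descent and $\bO(\eps^{-7/2})$ for an accelerated prox-linear method. We regularize each step only by the positive part of this curvature. The resulting method stops after $\bO(\eps^{-2})$ steps, at a point whose residual may still be much larger than $\eps$. However, the excess lies in the range of the curvature operator. One more move of $x$, of length $\bO(\eps)$ and with the multiplier held fixed, removes it.

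Our methods use no more information about $f$ and $h$ than those of \cite{DHWW}. They do use one more piece of the geometry, namely the second derivative of the retraction, and one symmetric eigendecomposition per step; see Remark \ref{rem:W}.

\subsection{Related works}
For Lipschitz $h$, the order $\bO(\eps^{-3})$ is attained by smoothing methods \cite{BR,PWHD} and by descent--ascent methods \cite{XJLS1}, as well as by ManIAL. Si, Deng and Huang \cite{SDH} obtain $\bO(\eps^{-2})$ for a Riemannian ADMM when $\A$ is the identity and the pair $(\M,h)$ satisfies a normal compatibility condition. In the stochastic setting, the bound of \cite{DHWW} has been lowered to $\bO(\eps^{-3})$ by Deng, Peng and Wu \cite{DPW} and by Xu, Jiang, Liu and So \cite{XJLS2}, again for Lipschitz $h$.

The closest work on manifolds with non-Lipschitz $h$ is the second part of \cite{DPW}. It treats indicator functions under an error bound with exponent $\theta\ge1$, and proves the stochastic bound $\tO(\eps^{-\max\{\theta+2,2\theta\}})$. A proximal-linearized method for problems with both set-inclusion and manifold constraints is analyzed in \cite{HLP}.

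In Euclidean space, Kong, Melo and Monteiro \cite{KMM} reach $\tO(\eps^{-3})$ for linear constraints by an accelerated quadratic penalty method. For nonconvex constraints, Lin, Ma and Xu \cite{LMX} prove $\tO(\eps^{-3})$ under a nonsingularity condition, and $\tO(\eps^{-4})$ if only a feasible starting point is given. Our result shows that a manifold constraint does not raise the exponent of the linearly constrained case. The exponent $5/2$ for Lipschitz $h$ is familiar from Euclidean nonconvex--concave minimax problems \cite{LJJ}; here it is a by-product of the general bound. Table \ref{tab} compares the results.

Several of our ingredients are standard. A feasible point is used to control an augmented Lagrangian method in \cite{LZ}. Convex subproblems on the tangent space come from \cite{CMSZ}, and the combination of smoothing, prox-linear steps and an accelerated inner solver comes from \cite{DP}. Composite models containing the Hessian of the Lagrangian go back to Fletcher \cite{Fle}, and a curvature term of this kind appears in the Riemannian proximal Newton method \cite{SAHJV}. Our gradient estimator is that of \cite{SARAH,SPIDER}. What we believe to be new in the upper bounds is the spectral correction of Lemma \ref{lem:cert}, together with the stopping test that makes it valid. The sources of the lower bound technique are given in Section \ref{sec:lower}.

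\begin{table}[ht]
\centering\small
\caption{Oracle calls needed to reach an $\eps$-KKT point.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithms & $h$ & Further condition & Gradients & Complexity\\ \hline
ManIAL \cite{DHWW} & Lipschitz & none & exact & $\bO(\eps^{-3})$\\
RADMM-F \cite{SDH} & Lipschitz & normal compatibility & exact & $\bO(\eps^{-2})$\\
StoManIAL \cite{DHWW} & Lipschitz & none & stochastic & $\tO(\eps^{-3.5})$\\
\cite{DPW,XJLS2} & Lipschitz & none & stochastic & $\bO(\eps^{-3})$\\ \hline
\cite{DPW} & indicator & error bound & stochastic & $\tO(\eps^{-\max\{\theta+2,2\theta\}})$\\
\cite{LMX} (Euclidean) & constraints & feasible start & exact & $\tO(\eps^{-4})$\\ \hline
\textbf{CurvAL} & closed convex & feasible start & exact & $\bO(\eps^{-3})$, $\tO(d\eps^{-2})$\\
\textbf{StoCurvAL} & closed convex & feasible start & stochastic & $\bO(\eps^{-3})$\\
\textbf{Lower bound} & indicator & feasible start & exact & $\Omega(\eps^{-3})$\\ \hline
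\end{tabular}
\end{table}

\subsection{Notation}
Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced operator norm. We put $a:=\|\A\|$ and $t_+:=\max\{t,0\}$. The orthogonal projection onto the tangent space $T_x\M$ is $\Proj_x$. For a closed convex set $C$, we write $\delta_C$ for its indicator and $N_C$ for its normal cone. The symbol $\tO$ suppresses logarithmic factors.

\section{Preliminaries}
This section collects the facts about retractions and Moreau envelopes that the analysis uses.

\subsection{Riemannian optimization}
As in \cite{AMS,DHWW}, a retraction is a smooth map $\Ret:T\M\to\M$ with $\Ret_x(0)=x$ and $\D\Ret_x(0)=\mathrm{id}$. We regard $\Ret_x$ as a map from $T_x\M$ into $\R^n$. Since $\M$ is compact, there is $\kappa\ge1$ such that
\[
\|\D^2\Ret_x(\eta)\|\le\kappa,\qquad \|\D^3\Ret_x(\eta)\|\le\kappa\qquad (x\in\M,\ \|\eta\|\le1).
\]
Put $S_x:=\D^2\Ret_x(0)$. For $\eta,\omega\in T_x\M$ with $\|\eta\|\le1$, Taylor's theorem gives
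\begin{align}
\|\Ret_x(\eta)-x-\eta\|&\le\tfrac\kappa2\|\eta\|^2,&
\|\Ret_x(\eta)-x-\eta-\tfrac12S_x[\eta,\eta]\|&\le\tfrac\kappa6\|\eta\|^3,\label{eq:tay0}\\
\|\D\Ret_x(\eta)\omega-\omega\|&\le\kappa\|\eta\|\|\omega\|,&
\|\D\Ret_x(\eta)\omega-\omega-S_x[\eta,\omega]\|&\le\tfrac\kappa2\|\eta\|^2\|\omega\|.\label{eq:tay1}
\end{align}

\begin{lemma}\label{lem:retr}
Let $\kappa\|\eta\|\le1/2$ and $x'=\Ret_x(\eta)$. Then $\|x'-x\|\le2\|\eta\|$, and $\|\Proj_{x'}v\|\le2\|\D\Ret_x(\eta)^*v\|$ for all $v\in\R^n$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:tay0}. The map $\D\Ret_x(\eta)$ sends $T_x\M$ into $T_{x'}\M$, which has the same dimension. By \eqref{eq:tay1}, its singular values are at least $1/2$. The second claim follows because $\D\Ret_x(\eta)^*v=\D\Ret_x(\eta)^*\Proj_{x'}v$.
\end{proof}

\begin{definition}[Curvature operator]
For $x\in\M$ and $v\in\R^n$, let $W_x(v)$ be the self-adjoint operator on $T_x\M$ defined by $\ip{W_x(v)\eta}{\omega}=\ip{v}{S_x[\eta,\omega]}$.
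\end{definition}
Thus $W_x(v)$ is the Hessian of $\eta\mapsto\ip{v}{\Ret_x(\eta)}$ at the origin, and $\|W_x(v)\|\le\kappa\|v\|$.

\subsection{Moreau envelope}
For $\sigma>0$ we write
\[
H(u):=\min_y\Big\{h(y)+\frac\sigma2\|u-y\|^2\Big\},\qquad p(u):=\prox_{h/\sigma}(u),
\]
so that $p(u)$ is the minimizer. The following facts do not require Lipschitz continuity of $h$; see \cite[Theorem 5.8 and Chapter 6]{Beck}.

\begin{proposition}\label{prop:moreau}
Let $h$ be proper, closed and convex. Then $H$ is convex and differentiable, $\nabla H(u)=\sigma(u-p(u))\in\partial h(p(u))$, and $\nabla H$ is $\sigma$-Lipschitz. For all $u,u'$,
\begin{equation}\label{eq:coco}
\frac1{2\sigma}\|\nabla H(u')-\nabla H(u)\|^2\le H(u')-H(u)-\ip{\nabla H(u)}{u'-u}\le\frac\sigma2\|u'-u\|^2 .
\end{equation}
\end{proposition}

\section{Augmented Lagrangian method}\label{sec:det}
We now describe and analyze the deterministic method. The standing hypotheses are as follows.

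\begin{assumption}\label{ass}
\begin{enumerate}
\item $\M$ is a compact smooth embedded submanifold of $\R^n$ of dimension $d\ge1$, with a retraction $\Ret$.
\item $\nabla f$ is $\ell$-Lipschitz for some $\ell>0$, and $h$ is proper, closed and convex.
\item A point $x^0\in\M$ with $\varphi(x^0)<\infty$ is given.
\end{enumerate}
\end{assumption}

Item 3 cannot simply be dropped, since an infeasible problem has no $\eps$-KKT point for small $\eps$. Throughout, $\eps\in(0,1]$. We fix $G\ge\max_{\M}\|\nabla f\|$ and $\Delta\ge1$ such that
\begin{equation}\label{eq:Delta}
f(x)+h(y)\ge\varphi(x^0)-\Delta\qquad\text{whenever }x\in\M,\ \|\A x-y\|\le\eps .
\end{equation}
A proper closed function is bounded below on compact sets, so one $\Delta$ serves for all $\eps\in(0,1]$. We let $\ell_h\in(0,\infty]$ be a Lipschitz constant of $h$, with $\ell_h=\infty$ if there is none. In this section, the constants in $\bO(\cdot)$ depend only on $\ell,G,\Delta,a,\kappa$. They have no further dependence on $n$, $m$, $d$ or $\ell_h$.

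\subsection{KKT condition and stationary point}
We use the stationarity notion of \cite{DHWW}, which comes from the splitting $y=\A x$.

\begin{definition}\label{def:kkt}
A triple $(x,y,z)\in\M\times\R^m\times\R^m$ is an $\eps$-KKT point of \eqref{prob} if
\[
\|\Proj_x(\nabla f(x)-\A^*z)\|\le\eps,\qquad \dist(-z,\partial h(y))\le\eps,\qquad \|\A x-y\|\le\eps .
\]
A point $x\in\M$ is $\eps$-stationary if such $y$ and $z$ exist.
\end{definition}

None of the three residuals is divided by $\|z\|$, although $z$ may be large.

\subsection{Augmented Lagrangian function of \eqref{prob}}
After $y$ is eliminated, the augmented Lagrangian of the split problem is $\mathcal L_\sigma(x,z)=f(x)+H(\A x-z/\sigma)-\|z\|^2/(2\sigma)$; see \cite{DHWW}. A single subproblem, with $z=0$, will be enough. We set
\begin{equation}\label{eq:sigma}
\sigma:=\min\Big\{\frac{16\Delta}{\eps^2},\frac{2\ell_h}{\eps}\Big\},\qquad
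\psi(x):=f(x)+H(\A x),\qquad c(x):=\|\A x-p(\A x)\| .
\end{equation}
The function $c$ measures the violation of $y=\A x$. By Proposition \ref{prop:moreau}, it is $a$-Lipschitz on $\R^n$. The next lemma takes over the role of the Lipschitz assumption.

\begin{lemma}\label{lem:feas}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] If $x\in\M$ and $c(x)\le\eps$, then $\psi(x)\ge\varphi(x^0)-\Delta$. If also $\psi(x)\le\varphi(x^0)+\Delta$, then $c(x)\le\eps/2$.
\item[(b)] $\psi(x^0)\le\varphi(x^0)$ and $c(x^0)\le\eps/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $c(x)\le\eps$, then \eqref{eq:Delta} with $y=p(\A x)$ gives
\begin{equation}\label{eq:psilow}
\psi(x)\ge\varphi(x^0)-\Delta+\frac\sigma2c(x)^2 .
\end{equation}
Also $\psi(x^0)\le\varphi(x^0)$, because $H\le h$. If $\sigma=2\ell_h/\eps$, then $c(x)=\|\nabla H(\A x)\|/\sigma\le\eps/2$ for all $x$, and we are done.

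Let $\sigma=16\Delta/\eps^2$. The second claim of (a) follows from \eqref{eq:psilow}. For (b), note that the convex function $y\mapsto h(y)+\frac\sigma2\|y-\A x^0\|^2$ is at most $h(\A x^0)$ on the segment from $\A x^0$ to $p(\A x^0)$. If $c(x^0)>\eps$, this segment contains a point $y$ with $\|y-\A x^0\|=\eps$. For this point $f(x^0)+h(y)\le\varphi(x^0)-8\Delta$, contrary to \eqref{eq:Delta}. So $c(x^0)\le\eps$, and (a) applies.
\end{proof}

\subsection{Algorithm}
The parameters of the method are
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda:=\max\big\{8\ell,\ \kappa,\ a,\ (\kappa(G+a\Delta))^{1/2},\ (\kappa^2a^2\Delta)^{1/3}\big\},\qquad r:=\frac{\eps}{32\lambda},\\
V:=G+\frac{a\sigma\eps}2,\qquad L:=\sigma a^2+\kappa V+2\lambda .
\end{gathered}
\end{equation}
The weight $\lambda$ does not depend on $\eps$. Since $\sigma\eps^2\le16\Delta$ and $V\eps\le G+8a\Delta$, we have
\begin{equation}\label{eq:ineq}
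\kappa r\le\frac12,\qquad ar\le\frac\eps{32},\qquad \kappa Vr\le\frac\lambda4,\qquad \sigma a^2\kappa^2r^2\le\frac\lambda{64},\qquad \frac L\lambda=\bO(1+\sigma).
\end{equation}

Call a pair $(x,g)\in\M\times\R^n$ \emph{admissible} if $c(x)\le\eps/2$ and $\|g\|\le G$. The vector $g$ is $\nabla f(x)$ in this section, and an estimate of it in the next. For an admissible pair and $\eta\in T_x\M$, let
\[
s(\eta):=\nabla H(\A(x+\eta)),\qquad v:=g+\A^*s(0).
\]
Then $\|v\|\le V$. Let $W$ be a self-adjoint operator on $T_x\M$ with
\begin{equation}\label{eq:W}
\|W-W_x(v)\|\le\lambda/4,
\end{equation}
for instance $W=W_x(v)$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $W$ with positive eigenvalues. The operator $W_+:=W\Pi$ satisfies $W_+\succeq0$ and $W_+\succeq W$. The subproblem at $(x,g)$ is to minimize
\begin{equation}\label{eq:Q}
Q(\eta):=\ip g\eta+H(\A(x+\eta))-H(\A x)+\frac12\ip{W_+\eta}\eta+\frac\lambda2\|\eta\|^2
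\end{equation}
over $\Ball:=\{\eta\in T_x\M:\|\eta\|\le r\}$. The function $Q$ is $\lambda$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $Q(0)=0$. Let $\eta^*$ be its minimizer over $\Ball$. We say that $\eta\in\Ball$ is a \emph{$\tau$-solution} if $Q(\eta)\le Q(\eta^*)+\tau$.

Progress is measured in a metric that records the change of the multiplier as well as the length of the step:
\[
\Gamma(\eta,\eta'):=\Big(\lambda\|\eta-\eta'\|^2+\frac1\sigma\|s(\eta)-s(\eta')\|^2\Big)^{1/2}.
\]
By \eqref{eq:coco} and the optimality condition $\ip{\nabla Q(\eta^*)}{\eta-\eta^*}\ge0$,
\begin{equation}\label{eq:growth}
Q(\eta)-Q(\eta^*)\ge\tfrac12\Gamma(\eta,\eta^*)^2\qquad(\eta\in\Ball).
\end{equation}

A \emph{step} at $(x,g)$ is a $(\lambda r^2/128)$-solution $\eta$. It is \emph{serious} if $\Gamma(\eta,0)\ge\sqrt\lambda\,r/2$, and \emph{null} otherwise. After a null step, we compute a $(\lambda^2r^2/(128L))$-solution $\hat\eta$ of the same subproblem and form the \emph{corrected triple}
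\begin{equation}\label{eq:triple}
\hat x:=\Ret_x(\Pi\hat\eta),\qquad \hat y:=p(\A(x+\hat\eta)),\qquad \hat z:=-s(\hat\eta).
\end{equation}
Here $\hat y$ and $\hat z$ are the usual augmented Lagrangian updates at $x+\hat\eta$, whereas $x$ moves only along $\Pi\hat\eta$.

\begin{algorithm}[ht]
\caption{Curvature-corrected augmented Lagrangian method (\textbf{CurvAL})}\label{alg:det}
\begin{algorithmic}[1]
\STATE Choose the parameters by \eqref{eq:sigma} and \eqref{eq:par}. Set $x_0=x^0$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute a step $\eta_t$ at $(x_t,\nabla f(x_t))$.
\STATE If $\eta_t$ is serious, set $x_{t+1}=\Ret_{x_t}(\eta_t)$.
\STATE If $\eta_t$ is null, return the corrected triple \eqref{eq:triple}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:W}
Like $\Proj_x$, the map $v\mapsto W_x(v)$ depends only on the geometry. On the Stiefel manifold with the polar retraction $\Ret_X(\eta)=(X+\eta)(I+\eta^\top\eta)^{-1/2}$, we have $S_X[\eta,\eta]=-X\eta^\top\eta$. Hence $W_X(v)\eta=-\Proj_X(\eta\Lambda)$ with $\Lambda=(X^\top v+v^\top X)/2$, and an eigendecomposition of the small matrix $\Lambda$ diagonalizes $W_X(v)$.

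If $\Ret$ is available only as a black box, then \eqref{eq:tay0} shows that $2t^{-2}\ip v{\Ret_x(t\omega)-x-t\omega}$ differs from $\ip{W_x(v)\omega}\omega$ by at most $\kappa Vt\|\omega\|^3/3$ for small $t>0$. By polarization, $\bO(d^2)$ retractions then yield an operator satisfying \eqref{eq:W}. This adds $\bO(d^2\eps^{-2})$ retractions to the counts below.
\end{remark}

\subsection{Subproblem solver}
The gradient $\nabla Q(\eta)=\Proj_x(g+\A^*s(\eta))+W_+\eta+\lambda\eta$ costs one proximal evaluation. It requires no new gradient of $f$ and no retraction. The solvers below never evaluate $Q$ itself, so values of $f$ and $h$ are not needed.

\begin{lemma}\label{lem:sub}
At an admissible pair, a step can be computed with
\[
\bO\big(\min\{1+\sqrt\sigma,\ d\log(2/\eps)\}\big)
\]
proximal evaluations. The corrected triple can be computed with $\bO(\eps^{-2})$ proximal evaluations and one retraction.
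\end{lemma}
\begin{proof}
Started at $0$, the accelerated projected gradient method gives a $2Lr^2/(K+1)^2$-solution after $K$ gradients \cite[Theorem 4.4]{BT}. Thus $\lceil16\sqrt{L/\lambda}\rceil$ gradients suffice for a step, and $\lceil16L/\lambda\rceil$ suffice for $\hat\eta$. By \eqref{eq:ineq}, these numbers are $\bO(1+\sqrt\sigma)$ and $\bO(1+\sigma)=\bO(\eps^{-2})$.

For the bound in terms of $d$, let $\tau=\lambda r^2/128$ and apply the center of gravity method on $\Ball$. Its query points are generated from gradients alone. If $|Q|\le B$ on $\Ball$, one of the first $K$ of them is a $2B(1-1/\mathrm e)^{K/d}$-solution \cite[Theorem 2.1]{Bub}. We may take $B=r(V+Lr)$. To recognize a good point, we use
\[
\mathrm{gap}(\eta):=\max_{\eta'\in\Ball}\ip{\nabla Q(\eta)}{\eta-\eta'}=\ip{\nabla Q(\eta)}\eta+r\|\nabla Q(\eta)\| .
\]
Moving from $\eta$ a fraction $t\in[0,1]$ of the way to the maximizing $\eta'$ lowers $Q$ by at least $t\,\mathrm{gap}(\eta)-2Lr^2t^2$. Together with convexity, this gives
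\[
\min\Big\{\frac{\mathrm{gap}(\eta)}2,\frac{\mathrm{gap}(\eta)^2}{8Lr^2}\Big\}\le Q(\eta)-Q(\eta^*)\le\mathrm{gap}(\eta).
\]
We stop at the first query point with $\mathrm{gap}(\eta)\le\tau$, which is a $\tau$-solution. Since $B/\tau$ and $Lr^2/\tau$ are both $\bO(\eps^{-2})$, this happens within $\bO(d\log(2/\eps))$ queries.
\end{proof}

\subsection{Convergence analysis of \textbf{CurvAL}}
We bound the number of steps first, and then count oracle calls.

\subsubsection{Outer iteration complexity of \textbf{CurvAL}}
The first lemma shows that a serious step lowers $\psi$ by an amount of order $\eps^2$, even though $\|v\|$ may be of order $\eps^{-1}$.

\begin{lemma}[Serious steps]\label{lem:desc}
Suppose that Assumption \ref{ass} holds. Let $\eta$ be a serious step at an admissible pair $(x,g)$, and let $x^+=\Ret_x(\eta)$. Then $\|x^+-x\|\le2r$, $c(x^+)\le\eps$, and
\[
\psi(x^+)\le\psi(x)-\frac{\lambda r^2}{32}+2r\|g-\nabla f(x)\| .
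\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:retr}, $\|x^+-x\|\le2\|\eta\|\le2r$. Hence $c(x^+)\le\eps/2+2ar\le\eps$.

Write $\Gamma=\Gamma(\eta,0)$, so that $\lambda r^2/128\le\Gamma^2/32$. By \eqref{eq:growth}, $\Gamma(\eta,\eta^*)\le\Gamma/4$, and therefore $\Gamma(0,\eta^*)\ge3\Gamma/4$. Applying \eqref{eq:growth} at the origin, we get
\begin{equation}\label{eq:Qdec}
Q(\eta)\le Q(\eta^*)+\frac{\Gamma^2}{32}\le-\frac{9\Gamma^2}{32}+\frac{\Gamma^2}{32}=-\frac{\Gamma^2}4 .
\end{equation}

Let $\rho=x^+-x-\eta$. The smoothness of $f$ and \eqref{eq:coco} give
\begin{align*}
f(x^+)&\le f(x)+\ip g{\eta+\rho}+2\ell\|\eta\|^2+2r\|g-\nabla f(x)\|,\\
H(\A x^+)&\le H(\A(x+\eta))+\ip{s(\eta)}{\A\rho}+\tfrac\sigma2\|\A\rho\|^2 .
\end{align*}
We add these inequalities and use the definitions of $Q$ and $v$:
\begin{equation}\label{eq:split}
\begin{aligned}
\psi(x^+)-\psi(x)\le{}&Q(\eta)+\big(2\ell-\tfrac\lambda2\big)\|\eta\|^2+2r\|g-\nabla f(x)\|\\
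&+\Big[\ip v\rho-\tfrac12\ip{W_+\eta}\eta\Big]
+\Big[\ip{s(\eta)-s(0)}{\A\rho}+\tfrac\sigma2\|\A\rho\|^2\Big].
\end{aligned}
\end{equation}
By \eqref{eq:tay0}, \eqref{eq:W}, $W\preceq W_+$ and \eqref{eq:ineq}, the first bracket is at most
\[
\Big(\frac\lambda8+\frac{\kappa Vr}6\Big)\|\eta\|^2\le\frac\lambda6\|\eta\|^2 .
\]
By Young's inequality, $\|\A\rho\|\le a\kappa r\|\eta\|/2$ and \eqref{eq:ineq}, the second bracket is at most
\[
\frac{\|s(\eta)-s(0)\|^2}{8\sigma}+\frac{5\sigma}2\|\A\rho\|^2\le\frac{\Gamma^2}8+\frac{5\lambda}{512}\|\eta\|^2 .
\]
Since $2\ell\le\lambda/4$ and $\frac14+\frac16+\frac5{512}<\frac12$, the total coefficient of $\|\eta\|^2$ in \eqref{eq:split} is negative. By \eqref{eq:Qdec}, $Q(\eta)+\Gamma^2/8\le-\Gamma^2/8\le-\lambda r^2/32$. This proves the claim.
\end{proof}

At a null step, the optimality condition of the subproblem contains the term $W_+\hat\eta$, which need not be $\bO(\eps)$. The move along $\Pi\hat\eta$ changes the gradient of the Lagrangian by exactly this term, up to $\bO(\eps)$.

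\begin{lemma}[Spectral correction]\label{lem:cert}
Suppose that Assumption \ref{ass} holds, and that the step at an admissible pair $(x,g)$ is null. Then the triple \eqref{eq:triple} satisfies $-\hat z\in\partial h(\hat y)$, $\|\A\hat x-\hat y\|\le\eps$, and
\[
\|\Proj_{\hat x}(\nabla f(\hat x)-\A^*\hat z)\|\le\frac\eps4+\|g-\nabla f(x)\| .
\]
\end{lemma}
\begin{proof}
The inclusion follows from Proposition \ref{prop:moreau}. Put $\zeta=\Pi\hat\eta$. Then $\|\zeta\|\le r$ and $\|\hat x-x\|\le2r$, so
\[
\|\A\hat x-\hat y\|\le a\|\hat x-x-\hat\eta\|+c(x+\hat\eta)\le3ar+c(x)+ar\le\eps .
\]

Let $\eta$ be the null step. Since $L\ge\lambda$, \eqref{eq:growth} shows that $\Gamma(\eta,\eta^*)$ and $\Gamma(\hat\eta,\eta^*)$ are both at most $\sqrt\lambda\,r/8$. Thus $\Gamma(\eta^*,0)<\frac58\sqrt\lambda\,r$ and $\Gamma(\hat\eta,0)<\sqrt\lambda\,r$. In particular $\|\eta^*\|<r$, so $\eta^*$ minimizes $Q$ over all of $T_x\M$. It follows that
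\begin{equation}\label{eq:small}
\|\nabla Q(\hat\eta)\|\le\sqrt{2L\,(Q(\hat\eta)-Q(\eta^*))}\le\frac{\lambda r}8,\qquad
\|s(\hat\eta)-s(0)\|\le\sqrt{\sigma\lambda}\,r .
\end{equation}

Let $\hat v=g+\A^*s(\hat\eta)=v+\A^*(s(\hat\eta)-s(0))$. For a unit vector $\omega\in T_x\M$,
\begin{align*}
\ip{\hat v}{\D\Ret_x(\zeta)\omega}={}&\ip{\Proj_x\hat v+W\zeta}\omega+\ip{(W_x(v)-W)\zeta}\omega\\
&+\ip v{\D\Ret_x(\zeta)\omega-\omega-S_x[\zeta,\omega]}+\ip{\hat v-v}{\D\Ret_x(\zeta)\omega-\omega}.
\end{align*}
Since $W\zeta=W_+\hat\eta$, we have the identity
\[
\Proj_x\hat v+W\zeta=\nabla Q(\hat\eta)-\lambda\hat\eta .
\]
So the first of the four terms is at most $9\lambda r/8$. By \eqref{eq:W}, \eqref{eq:tay1}, \eqref{eq:small} and \eqref{eq:ineq}, the other three are at most
\[
\frac{\lambda r}4,\qquad \frac{\kappa Vr^2}2\le\frac{\lambda r}8,\qquad a\kappa\sqrt{\sigma\lambda}\,r^2\le\frac{\lambda r}8 .
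\]
Hence $\|\D\Ret_x(\zeta)^*\hat v\|\le2\lambda r$, and Lemma \ref{lem:retr} gives $\|\Proj_{\hat x}\hat v\|\le4\lambda r$. Finally, $\nabla f(\hat x)-\A^*\hat z=\hat v+\nabla f(\hat x)-g$. The residual is therefore at most $4\lambda r+2\ell r+\|g-\nabla f(x)\|$, and $4\lambda r+2\ell r\le\eps/4$.
\end{proof}

\begin{theorem}[Iteration complexity of \textbf{CurvAL}]\label{thm:outer}
Suppose that Assumption \ref{ass} holds. Then Algorithm \ref{alg:det} makes at most $2^{15}\lambda\Delta\eps^{-2}$ serious steps and returns an $\eps$-KKT point of \eqref{prob}.
\end{theorem}
\begin{proof}
We claim that every iterate satisfies $c(x_t)\le\eps/2$ and $\psi(x_t)\le\varphi(x^0)-t\lambda r^2/32$. For $t=0$ this is Lemma \ref{lem:feas}(b). Suppose that it holds for $t$ and that $\eta_t$ is serious. The pair $(x_t,\nabla f(x_t))$ is admissible, so Lemma \ref{lem:desc} gives the bound on $\psi(x_{t+1})$ and $c(x_{t+1})\le\eps$. Lemma \ref{lem:feas}(a) then gives $c(x_{t+1})\le\eps/2$.

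Lemma \ref{lem:feas}(a) also gives $\psi(x_t)\ge\varphi(x^0)-\Delta$. Therefore $t\le32\Delta/(\lambda r^2)=2^{15}\lambda\Delta\eps^{-2}$. At the null step, Lemma \ref{lem:cert} applies with $g=\nabla f(x_t)$.
\end{proof}

\subsubsection{Overall oracle complexity of \textbf{CurvAL}}
We count calls as in \cite{DHWW}.

\begin{definition}[First-order oracle]\label{def:oracle}
One oracle call provides one gradient of $f$, one evaluation of the proximal operator of a positive multiple of $h$, and one retraction.
\end{definition}

\begin{theorem}[Oracle complexity of \textbf{CurvAL}]\label{thm:det}
Suppose that Assumption \ref{ass} holds. Then \textbf{CurvAL} finds an $\eps$-KKT point with $\bO(\eps^{-2})$ gradients of $f$, $\bO(\eps^{-2})$ retractions, and
\begin{equation}\label{eq:proxcount}
\bO\Big(\eps^{-2}\min\Big\{\frac1\eps,\ \ d\log\frac2\eps,\ \ 1+\sqrt{\frac{\ell_h}\eps}\Big\}\Big)
\end{equation}
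proximal evaluations. In particular, its oracle complexity is
\begin{enumerate}
\item[(a)] $\bO(\eps^{-3})$ for every proper closed convex $h$;
\item[(b)] $\bO(d\,\eps^{-2}\log(2/\eps))$ for every proper closed convex $h$;
\item[(c)] $\bO(\eps^{-2}+\ell_h^{1/2}\eps^{-5/2})$ if $h$ is $\ell_h$-Lipschitz.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:outer} there are $\bO(\eps^{-2})$ iterations. Each uses one gradient of $f$, one retraction, two proximal evaluations for $s(0)$ and $s(\eta_t)$, and the computation of one step. The corrected triple is computed once. The result follows from Lemma \ref{lem:sub} and \eqref{eq:sigma}.
\end{proof}

\section{Stochastic augmented Lagrangian method}
Now let $f(x)=\E_\xi[f(x,\xi)]$. In the oracle of Definition \ref{def:oracle}, the gradient is replaced by $\nabla f(x,\xi)$. Samples are drawn independently, and a sample may be used at two points, as in StoManIAL.

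\begin{assumption}\label{ass:sto}
There is $\delta>0$ such that, for all $x,x'\in\M$, we have $\E\nabla f(x,\xi)=\nabla f(x)$ and
\[
\E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\delta^2,\qquad
\E\|\nabla f(x,\xi)-\nabla f(x',\xi)\|^2\le\ell^2\|x-x'\|^2 .
\]
\end{assumption}

The last inequality is weaker than the samplewise Lipschitz condition of \cite{DHWW}. In this section, constants may also depend on $\delta$. As is customary, stationarity is measured with the true gradient $\nabla f$, in expectation over the run of the algorithm.

\subsection{Algorithm}
We keep \eqref{eq:sigma} and \eqref{eq:par}, and set
\[
T:=\Big\lceil\frac{512\Delta}{\lambda r^2}\Big\rceil,\quad
\mu:=\frac\Delta{16rT},\quad q:=\Big\lceil\frac1\eps\Big\rceil,\quad
B_0:=\Big\lceil\frac{2\delta^2}{\mu^2}\Big\rceil,\quad
B_1:=\Big\lceil\frac{8q\ell^2r^2}{\mu^2}\Big\rceil .
\]
Since $\lambda r^2\le1\le\Delta$, we have $T\le513\Delta/(\lambda r^2)$. Hence $\lambda r/8208\le\mu\le\eps/32$, and
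\begin{equation}\label{eq:sizes}
T=\bO(\eps^{-2}),\qquad B_0=\bO(\eps^{-2}),\qquad B_1=\bO(\eps^{-1}).
\end{equation}
For a batch $I$ of samples, $\nabla f_I$ denotes the average of the sampled gradients. We use the recursive estimator of \cite{SARAH,SPIDER} in the ambient space, with a fresh batch $I_t$ at each iteration:
\begin{equation}\label{eq:est}
\bar g_t:=\begin{cases}
\nabla f_{I_t}(x_t),\quad |I_t|=B_0,&\text{if $q$ divides $t$},\\
\bar g_{t-1}+\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x_{t-1}),\quad |I_t|=B_1,&\text{otherwise}.
\end{cases}
\end{equation}
Let $g_t$ be the projection of $\bar g_t$ onto the ball of radius $G$ about the origin.

A null step may now be caused by a poor gradient estimate. For this reason Algorithm \ref{alg:sto} does not stop at the first one. It selects an iteration at random and tests the resulting triple on new samples. We call one pass through its outer loop a \emph{round}.

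\begin{algorithm}[ht]
\caption{\textbf{StoCurvAL}}\label{alg:sto}
\begin{algorithmic}[1]
\LOOP
\STATE Set $x_0=x^0$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute $g_t$ from \eqref{eq:est}. If $c(x_t)\le\eps/2$, compute a step $\eta_t$ at $(x_t,g_t)$.
\STATE If a serious step was computed, set $x_{t+1}=\Ret_{x_t}(\eta_t)$. Otherwise set $x_{t+1}=x_t$.
\ENDFOR
\STATE Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$.
\IF{a null step was computed at iteration $\hat t$}
\STATE Form the triple \eqref{eq:triple} at $(x_{\hat t},g_{\hat t})$, and draw a fresh batch $I$ of size $B_0$.
\STATE If $\|\Proj_{\hat x}(\nabla f_I(\hat x)-\A^*\hat z)\|\le3\eps/4$, return $(\hat x,\hat y,\hat z)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of \textbf{StoCurvAL}}
The error of the estimator depends on the step lengths, but not on the penalty or the multiplier.

\begin{lemma}\label{lem:est}
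Under Assumptions \ref{ass} and \ref{ass:sto}, the errors $e_t:=\|g_t-\nabla f(x_t)\|$ satisfy $\E e_t^2\le\mu^2$ for $0\le t<T$.
\end{lemma}
\begin{proof}
Projection does not increase the distance to $\nabla f(x_t)$, so it suffices to consider $\bar g_t-\nabla f(x_t)$. If $q$ divides $t$, its second moment is at most $\delta^2/B_0\le\mu^2/2$. At any other $t$, the point $x_t$ is determined before $I_t$ is drawn, and $\|x_t-x_{t-1}\|\le2r$. The increment of the error therefore has conditional mean zero and conditional second moment at most $4\ell^2r^2/B_1\le\mu^2/(2q)$. Fewer than $q$ such increments are added before the next restart.
\end{proof}

\begin{lemma}\label{lem:round}
Under Assumptions \ref{ass} and \ref{ass:sto}, each round returns a triple with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $2r\sum_{t<T}e_t\le\Delta$. The left side has expectation at most $2rT\mu=\Delta/8$, so $\Pr(\mathcal E)\ge7/8$.

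Let $n_t$ be the number of serious steps before iteration $t$. On $\mathcal E$, we claim that for all $t\le T$,
\[
c(x_t)\le\frac\eps2,\qquad \psi(x_t)\le\varphi(x^0)-\frac{n_t\lambda r^2}{32}+2r\sum_{j<t}e_j .
\]
This holds for $t=0$ by Lemma \ref{lem:feas}(b), and it is preserved when $x_{t+1}=x_t$. After a serious step, Lemma \ref{lem:desc} gives the second inequality and $c(x_{t+1})\le\eps$. Then $\psi(x_{t+1})\le\varphi(x^0)+\Delta$, and Lemma \ref{lem:feas}(a) gives the first inequality.

Thus, on $\mathcal E$, a step is computed at every iteration. Since $\psi(x_T)\ge\varphi(x^0)-\Delta$, we also have $n_T\le64\Delta/(\lambda r^2)\le T/8$. The index $\hat t$ is independent of the iterates. So the probability that $\mathcal E$ holds and step $\hat t$ is serious is at most $1/8$. Moreover, $\Pr(e_{\hat t}>\eps/4)\le4\mu/\eps\le1/8$.

With probability at least $5/8$, therefore, step $\hat t$ is null and $e_{\hat t}\le\eps/4$. In that case Lemma \ref{lem:cert} gives $\|\Proj_{\hat x}(\nabla f(\hat x)-\A^*\hat z)\|\le\eps/2$. Given the triple, $\E\|\nabla f_I(\hat x)-\nabla f(\hat x)\|\le\mu$, so the final test is passed with probability at least $7/8$. Finally, $\frac58\cdot\frac78>\frac12$.
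\end{proof}

\begin{theorem}[Oracle complexity of \textbf{StoCurvAL}]\label{thm:sto}
Suppose that Assumptions \ref{ass} and \ref{ass:sto} hold. Then \textbf{StoCurvAL} stops almost surely, and its output satisfies
\[
\E\|\Proj_{\hat x}(\nabla f(\hat x)-\A^*\hat z)\|\le\eps,\qquad -\hat z\in\partial h(\hat y),\qquad \|\A\hat x-\hat y\|\le\eps .
\]
Each round uses $\bO(\eps^{-3})$ stochastic gradients, $\bO(\eps^{-2})$ retractions, and the number \eqref{eq:proxcount} of proximal evaluations. The number $J$ of rounds satisfies $\Pr(J>j)\le2^{-j}$. In particular, the expected number of oracle calls is $\bO(\eps^{-3})$.
\end{theorem}
\begin{proof}
The rounds are independent, so Lemma \ref{lem:round} gives the tail bound and $\E J\le2$. Every triple that is formed comes from a null step at an admissible pair. By Lemma \ref{lem:cert}, it satisfies the last two conditions.

Let $e^{(j)}=\|\nabla f_I(\hat x)-\nabla f(\hat x)\|$ be the error of the final test in round $j$, with $e^{(j)}=0$ if there is no such test. The returned residual is at most $3\eps/4+e^{(J)}$. The event $\{J\ge j\}$ is determined by the earlier rounds, so
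\[
\E e^{(J)}\le\sum_{j\ge1}\E\big[\mathbf 1_{\{J\ge j\}}e^{(j)}\big]\le\mu\,\E J\le\frac\eps4 .
\]
A round uses at most $(T/q+2)B_0+2TB_1$ stochastic gradients, which is $\bO(\eps^{-3})$ by \eqref{eq:sizes}. The other counts follow from Lemma \ref{lem:sub}, as in Theorem \ref{thm:det}.
\end{proof}

\section{Lower complexity bound}\label{sec:lower}
We show that the exponent $3$ in Theorems \ref{thm:det}(a) and \ref{thm:sto} cannot be lowered. The algorithm is given more than in Definition \ref{def:oracle}. It knows $\M$ and $\A$ and may compute with them freely. One call returns $f$ and $\nabla f$ at any point of $\R^n$, together with $h$ and $\prox_{th}$ at any point of $\R^m$, for any $t>0$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/100$. There is $n=\bO(\eps^{-5}\log(1/\eps))$ with the following property. Let $\M$ be the unit sphere of $\R^n$, let $\A x=(x,x)$, and fix $x^0\in\M$. There is a distribution over pairs $(f,h)$, with $h$ the indicator of a compact convex set, such that:
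\begin{enumerate}
\item[(a)] every pair satisfies Assumption \ref{ass}, with $\ell,G,\Delta,a,\kappa$ bounded by absolute constants;
\item[(b)] every randomized algorithm that makes fewer than $2\cdot10^{-6}\eps^{-3}$ calls outputs an $\eps$-stationary point with probability at most $1/10$.
\end{enumerate}
\end{theorem}

The proof follows the method of randomly rotated chains \cite{WS,CDHS}. Splitting a chain into even and odd links to limit a proximal oracle is an idea from \cite{WS}. Lengthening a nonconvex chain by inner linear chains is the device behind the minimax lower bounds of \cite{LTZJ,PZL}. Our instance has about $\eps^{-2}$ blocks, and each block is a chain of about $\eps^{-1}$ constraints.

\subsection{The hard instance}
Set
\[
M:=\big\lfloor(100\eps)^{-2}\big\rfloor,\qquad k:=2\big\lfloor(50\eps)^{-1}\big\rfloor,\qquad N:=M(k+2),\qquad \theta:=\eps/\sqrt N .
\]
Then $M\ge\frac12(100\eps)^{-2}$ and $k+2\ge(25\eps)^{-1}$, so $N\ge2\cdot10^{-6}\eps^{-3}$. We divide $w\in\R^N$ into $M$ consecutive blocks $(\alpha_i,\gamma_{i,1},\dots,\gamma_{i,k},\beta_i)$ and write
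\[
\gamma_{i,0}:=\frac{\alpha_i}{\sqrt k},\qquad \gamma_{i,k+1}:=\frac{\beta_i}{\sqrt k},\qquad
D_{ij}(w):=\gamma_{i,j+1}-\gamma_{i,j}\quad(0\le j\le k).
\]
With the constant $\beta_0:=12\eps$, define
\begin{align*}
F(w)&:=-\frac12\sum_{i=1}^M(\beta_{i-1}+\alpha_i-\theta)_+^2,\\
K_0&:=\{w:\ |D_{ij}(w)|\le\theta\ \text{ for all $i$ and even $j$}\},\\
K_1&:=\{w:\ |D_{ij}(w)|\le\theta,\ \ \alpha_i\ge-\theta,\ \ -\theta\le\beta_i\le12\eps\ \text{ for all $i$ and odd $j$}\}.
\end{align*}
Because $k$ is even, each $K_\iota$, $\iota\in\{0,1\}$, is a product of polyhedra in one or two consecutive coordinates. Each factor contains all points whose coordinates lie in $[-\theta/2,\theta/2]$.

Let $n:=N+\lceil128\,\theta^{-2}\log(80N^2)\rceil$ and $u_0:=x^0$. Let $U=[u_1,\dots,u_N]$ be a uniformly random orthonormal frame in $u_0^\perp$. Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. The instance is
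\begin{gather*}
f(x):=\chi(\|x\|^2)\,F(U^\top x),\qquad h(y_0,y_1):=\delta_{C_0}(y_0)+\delta_{C_1}(y_1),\\
C_\iota:=\{y\in\R^n:\ \|y\|\le2,\ U^\top y\in K_\iota\}.
\end{gather*}

The terms of $F$ involve disjoint sets of coordinates. So $\nabla F$ is $2$-Lipschitz, $\|\nabla F(0)\|\le\beta_0$, and $-\beta_0^2-\|w\|^2\le F(w)\le0$. It follows that $\ell$ and $G$ can be taken to be absolute constants, and that $\Delta=2$ satisfies \eqref{eq:Delta}. We have $a=\sqrt2$, and $\kappa$ is an absolute constant for the retraction $(x+\eta)/\sqrt{1+\|\eta\|^2}$. Finally, $U^\top x^0=0$ gives $h(\A x^0)=0$. This proves part (a).

\subsection{Stationary points and oracle information}
We show that stationarity forces the last coordinate to be large, and that the columns of $U$ are revealed one at a time.

\begin{lemma}\label{lem:last}
Every $\eps$-stationary point $x$ satisfies $\ip{u_N}x\ge11\eps$.
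\end{lemma}
\begin{proof}
Let $y=(y_0,y_1)$ and $z$ be as in Definition \ref{def:kkt}. Since $\partial h(y)\neq\emptyset$, we have $y_\iota\in C_\iota$. Put $w=U^\top x$ and $w^\iota=U^\top y_\iota\in K_\iota$, so that $\|w-w^\iota\|\le\eps$. In this proof, $\alpha_i,\gamma_{i,j},\beta_i$ are the coordinates of $w$. Let $b^i\in\R^N$ equal $(1,k^{-1/2},\dots,k^{-1/2},1)$ on block $i$ and zero elsewhere. Then $\|b^i\|=\sqrt3$, and all the differences $D_{i'j}$ vanish on $b^i$.

\emph{Step 1: $\|w\|\le1/2$.} The differences with $j$ of one parity involve disjoint coordinates, so they form a linear map of norm at most $\sqrt2$. Comparing $w$ with $w^0$ for even $j$ and with $w^1$ for odd $j$, we get
\[
\Big(\sum_{i,j}D_{ij}(w)^2\Big)^{1/2}\le\theta\sqrt N+2\eps=3\eps .
\]
By the Cauchy--Schwarz inequality, $|\gamma_{i,j}-\gamma_{i,k+1}|^2\le(k+1)\sum_{j'}D_{ij'}(w)^2$. Hence
\[
\Big\|w-\sum_{i=1}^M\beta_ib^i\Big\|^2=\sum_{i=1}^M\Big(k|\gamma_{i,0}-\gamma_{i,k+1}|^2+\sum_{j=1}^k|\gamma_{i,j}-\gamma_{i,k+1}|^2\Big)\le2k(k+1)(3\eps)^2\le(6k\eps)^2 .
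\]
Comparing with $w^1$ also gives $\|(\beta_1,\dots,\beta_M)\|\le12\eps\sqrt M+\eps\le0.13$. Since $6k\eps\le0.24$, we obtain $\|w\|\le0.13\sqrt3+0.24<1/2$.

\emph{Step 2: the KKT condition in $\R^N$.} Choose $(s_0,s_1)\in\partial h(y)$ within $\eps$ of $-z$. Since $\|y_\iota\|\le1+\eps<2$, we have $s_\iota=U\nu_\iota$ with $\nu_\iota\in N_{K_\iota}(w^\iota)$. Let $\nu=\nabla F(w)+\nu_0+\nu_1$. Then $\|\Proj_xU\nu\|\le(1+\sqrt2)\eps$. On the other hand, Step 1 gives
\[
\|\Proj_xU\nu\|^2=\|\nu\|^2-\ip\nu w^2\ge\tfrac34\|\nu\|^2 .
\]
Therefore $\|\nu\|\le3\eps$.

\emph{Step 3: $\beta_i\ge11\eps$ for all $i$.} This is true for $i=0$. Suppose that $\beta_{i-1}\ge11\eps$ and $\beta_i<11\eps$. Then the upper bound on the last coordinate of block $i$ is inactive at $w^1$. So $b^i$ is a feasible direction of $K_\iota$ at $w^\iota$ for both $\iota$, and $\ip{\nu_\iota}{b^i}\le0$. All entries of $\nabla F(w)$ are nonpositive, and $\alpha_i\ge-\theta-\eps$. Since $\theta\le\eps$,
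\[
\ip\nu{b^i}\le\frac{\partial F}{\partial\alpha_i}(w)=-(\beta_{i-1}+\alpha_i-\theta)_+\le-8\eps .
\]
This contradicts $|\ip\nu{b^i}|\le3\sqrt3\,\eps$. The lemma follows because $\beta_M=\ip{u_N}x$.
\end{proof}

Let $Z_j$ be the orthogonal projector onto $\{u_0,\dots,u_j\}^\perp$. For $0\le j<N$, call $v\in\R^n$ \emph{$j$-blind} if
\[
|\ip{u_i}v|\le\frac\theta8\|Z_jv\|\qquad\text{for all }i>j .
\]

\begin{lemma}\label{lem:blind}
For each $0\le j<N$ there is a function of $(v,u_1,\dots,u_{j+1})$ that returns $f(v)$, $\nabla f(v)$ and the projections of $v$ onto $C_0$ and $C_1$ whenever $v$ is $j$-blind.
\end{lemma}
\begin{proof}
If $\|v\|\ge2$, then $f(v)=0$ and $\nabla f(v)=0$. Otherwise $|\ip{u_i}v|\le\theta/4$ for $i>j$. A term of $F$ that involves a coordinate beyond $j+1$ involves two coordinates beyond $j$, so it vanishes near $U^\top v$. Dropping these terms gives the required formulas for $f(v)$ and $\nabla f(v)$.

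Fix $\iota$. Choose $j'\in\{j,j+1\}$ so that no factor of $K_\iota$ contains both coordinates $j'$ and $j'+1$. Define $C'\supset C_\iota$ by keeping the constraint $\|y\|\le2$ and the factors in the first $j'$ coordinates. The projection $y'$ of $v$ onto $C'$ depends only on $v,u_1,\dots,u_{j'}$. It suffices to prove that $y'\in C_\iota$.

The optimality condition for $y'$ reads $v-(1+t)y'\in\operatorname{span}\{u_1,\dots,u_{j'}\}$, where $t\ge0$ is the multiplier of the norm constraint. Thus $\|Z_{j'}v\|=(1+t)\|Z_{j'}y'\|\le2(1+t)$. Blindness gives $\|Z_jv\|\le\|Z_{j'}v\|+\frac\theta8\|Z_jv\|$, so $\|Z_jv\|\le4(1+t)$. For $i>j'$ we conclude that
\[
|\ip{u_i}{y'}|=\frac{|\ip{u_i}v|}{1+t}\le\frac\theta2 .
\]
So $y'$ satisfies the constraints that were dropped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We condition on the random seed of the algorithm. A call specifies three vectors of $\R^n$: the argument of $f$ and the two components of the argument of $h$. Both $h$ and $\prox_{th}$ are determined by the projections onto $C_0$ and $C_1$.

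Consider a simulated run in which call number $j+1$ is answered by the function of Lemma \ref{lem:blind} with index $j$. There are at most $N-1$ calls. In this run, the vectors of call $j+1$ depend only on $u_1,\dots,u_j$, and the output depends only on $u_1,\dots,u_{N-1}$.

Given $u_1,\dots,u_j$, each $u_i$ with $i>j$ is uniform on the unit sphere of the range of $Z_j$, whose dimension is at least $n-N$. A uniform unit vector $u$ in dimension $n'$ satisfies $\Pr(|\ip uv|>t\|v\|)\le2\exp(-n't^2/2)$ for each fixed $v$ \cite[Lemma 2.2]{Ball}. So a vector that depends only on $u_1,\dots,u_j$ fails to be $j$-blind with probability at most
\[
2N\exp\big(-(n-N)\theta^2/128\big)\le\frac1{40N}.
\]
At most $4N$ vectors are involved. With probability at least $9/10$, the vectors of call $j+1$ are $j$-blind for every $j$, and the output is $(N-1)$-blind. On this event the true run coincides with the simulated run, by induction on the calls. An output $x\in\M$ then has $|\ip{u_N}x|\le\theta/8<11\eps$, and by Lemma \ref{lem:last} it is not $\eps$-stationary.
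\end{proof}

\begin{remark}
Exact gradients satisfy Assumption \ref{ass:sto}, so the lower bound also covers guarantees of the type in Theorem \ref{thm:sto}. Indeed, suppose that a method has such a guarantee with expected cost at most $C$, and stop it after $4C$ calls. By Markov's inequality, it finds a $4\eps$-stationary point with probability at least $1/2$. Hence $C=\Omega(\eps^{-3})$.
\end{remark}

\section{Conclusions}
The Lipschitz continuity of $h$ assumed in \cite{DHWW} is not needed for an $\bO(\eps^{-3})$ oracle complexity, and it does not have to be replaced by a constraint qualification. From any starting point with a finite objective value, \textbf{CurvAL} and \textbf{StoCurvAL} attain this order for all closed convex $h$, and no algorithm has a better dimension-free order. The results are theoretical, and we have not optimized the constants or tested the methods numerically. We leave open whether the same dimension-free bound can be reached without second derivatives of the retraction, or by a single-loop method.

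\end{document}
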